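# Using Causal Diagrams to Decide When Deletion and Saturated Imputation Recover a Causal Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniel, Kenward, Cousens and De Stavola gave sufficient graphical conditions for a complete records analysis to recover a conditional causal effect. We extend their theorem to analyses that delete the records missing some chosen variables and impute the other variables from a saturated model, as if they were missing at random (MAR). We consider strictly positive distributions on finite state spaces, with missingness indicators that do not affect the substantive variables, and give a polynomial-time graphical criterion for consistency. The criterion is also necessary for consistency in all such models, provided that the indicators of the imputed variables share an unmeasured cause and no imputed regressor is redundant. Unmeasured variables, non-monotone missingness and incomplete auxiliary variables are allowed. The criterion can hold when MAR fails and every analysis involving deletion is biased.

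**Keywords:** missing data; causal diagram; complete records; multiple imputation.

## 1 Introduction

An investigator with incomplete data must decide which records to discard and which values to impute. The right choice depends on why the data are missing, and assumptions about this are conveniently recorded in a causal diagram.

Daniel et al. [1] treated the choice of discarding every incomplete record. Their Theorem 1 gives two conditions under which the distribution of an outcome $Y$ given an exposure $A$ and covariates $\mathcal Z$ in the complete records equals the conditional causal effect. They conjectured that the conditions are necessary. Deletion has since been studied thoroughly [2–5], and complete criteria for adjustment are known [2,3]. Other work asks whether a target can be identified by any formula [6,7]. That question leaves open whether the methods in routine use will find it.

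Those methods usually assume MAR [8]. Little and Zhang [9] combined them with deletion, by assuming MAR within a subsample. Mathur and Shpitser [10] and Madley-Dowd et al. [11] gave graphical conditions for imputation, based on separating the imputed variables from the missingness indicators by complete variables. Such separation makes the imputations correct within each missingness pattern, which is more than a causal effect requires. To our knowledge, no necessary and sufficient condition has been given for a MAR analysis to recover a specified effect. One obstacle is that, with non-monotone missingness, the limit of the estimator generally has no closed form.

We give such a condition for positive discrete distributions and saturated imputation models, when missingness does not affect the substantive variables. Necessity uses two further assumptions: the indicators of the imputed variables share an unmeasured cause, and no imputed regressor is redundant. Neither can simply be dropped. When nothing is imputed, we recover the theorem of [1] and its converse for the complete records estimator.

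Section 2 motivates the problem, and §3 gives the algorithm and the main result. Examples follow in §4, and §5 returns to the motivating study. The proofs are in the Appendix.

## 2 Motivating example

### 2.1 The setting

Consider a hypothetical version of the study of airline pilots in [1]. Let $A$ be exposure to cosmic radiation, $Y$ skin cancer, $L$ age and $B$ sunbathing. Pilots who return a questionnaire ($R_0=1$) supply $A$ and $L$. Some of them skip the question on sunbathing ($R_B=0$), and some refuse access to their cancer records ($R_Y=0$). Suppose the arrows are

$$
L\to A\to Y,\quad L\to Y\leftarrow B,\quad A\to R_0\leftarrow L\to R_B,\quad B\to R_Y,\quad R_B\leftarrow U\to R_Y, \tag{1}
$$

where $U$ is an unmeasured willingness to cooperate. The target is the effect of $A$ on $Y$ given $L$.

### 2.2 Informal use of the diagram

The path $Y\leftarrow B\to R_Y$ argues against using only the complete records. We might instead keep all returned questionnaires and impute both $B$ and $Y$. But $R_Y$ depends on $B$, which is sometimes missing, so MAR fails. This suggests that the second analysis is biased too.

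### 2.3 The need for an exact criterion

That reasoning is unsound. Consider the diagram

$$
A\to B\to Y,\qquad B\to R_A,\qquad A\to R_Y\leftarrow B,\qquad R_A\leftarrow U\to R_Y, \tag{2}
$$

with $B$ complete and $A$ and $Y$ incomplete. MAR fails for the same reason: $R_Y$ depends on a variable that may be missing. The imputations of $A$ are generally wrong in the records where $Y$ is observed, and also in those where it is not. Yet the two errors cancel exactly in every model for this diagram (§4.3). A criterion must therefore distinguish (1) from (2).

## 3 Guidelines for combining deletion and imputation

### 3.1 Preliminary definitions

**Definition 1** (diagram). The diagram $\mathcal G$ is a directed acyclic graph with three kinds of node.

- *Substantive variables* may be measured or unmeasured. A subset $\mathcal W=\mathcal O\cup\mathcal M$ enters the imputation model. The variables in $\mathcal O$ are complete in the retained records, and those in $\mathcal M$ are imputed.
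- The *retention indicators* $R$ are binary and have no children. A record is retained if all of them equal 1, written $R=1$. There may be none.
- Each $V\in\mathcal M$ has its own binary *item indicator* $R_V$, equal to 1 when $V$ is observed. Its children, if any, are item indicators.

The *analysis variables* are an outcome $Y$, a set of exposures $A$ and a set of covariates $\mathcal Z$. They are disjoint and lie in $\mathcal W$. The other members of $\mathcal W$ are *auxiliary*.

**Definition 2** (model). A *model* gives each substantive variable a finite state space, and each node a strictly positive table of probabilities given its parents. As in [1], $pr(y\mid\check a,z)$ is the distribution of $Y$ given $\mathcal Z=z$ after an intervention sets $A$ to $a$. We write $P$ for the distribution of $\mathcal W$ given $R=1$.

**Definition 3** (fitted distribution). Let $\mathbf r\subseteq\mathcal M$ be the random set of imputed variables that are observed. The *fitted distribution* $Q$ maximises

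$$
E\{\log q(\text{values of the variables in }\mathcal O\cup\mathbf r)\mid R=1\}
$$

over all distributions $q$ on $\mathcal W$.

The contribution of the complete records makes this function strictly concave, with a unique and strictly positive maximiser. So $Q$ is the large-sample limit of the saturated maximum likelihood estimate that ignores the missingness mechanism. Filling in the missing values by draws from $Q$ gives data with distribution $Q$, so imputation from the fitted model has the same limit. It is the MAR counterpart of the true model in the sense of [12,13].

**Definition 4** (validity). The analysis is *valid* if $Q(y\mid a,z)=pr(y\mid\check a,z)$ for all $y,a,z$ in every model.

If $\mathcal M=\emptyset$, then $Q=P$ and the analysis is a complete records analysis.

### 3.2 Algorithm for determining whether the analysis is valid

1. Remove from $\mathcal G$ all arrows out of $A$. If $\mathcal Z$ now d-separates $Y$ from $A\cup R$, **condition 1 is satisfied**.
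2. Return to $\mathcal G$ and put $\mathcal O^+=\mathcal O\cup R$. Join two members of $\mathcal M$ by a dashed line if they are d-connected given $\mathcal O^+$. Call the resulting connected components of $\mathcal M$ *clusters*.
3. Start with $\mathcal K=\mathcal M$. If a cluster in $\mathcal K$ is d-separated by $\mathcal O^+$ from $\{R_V:V\in\mathcal K\}$, remove it from $\mathcal K$.
4. Repeat the removal until no cluster qualifies. The final set $\mathcal K$ is the *core*.
5. If the core contains no analysis variable, **condition 2 is satisfied**.

Say that a cluster $C$ *points to* a cluster $C'$ if $C$ is d-connected, given $\mathcal O^+$, to the indicator of a member of $C'$. The core consists of the clusters from which a directed cycle of this relation can be reached, with a loop counted as a cycle. It therefore does not depend on the order of removal. The algorithm needs $O(|\mathcal M|^2+1)$ d-separation tests.

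### 3.3 The main result

The necessity statements use the following assumptions.

**(a)** If $|\mathcal M|\ge2$, some substantive variable $U\notin\mathcal W$ is a parent of every item indicator.

**(b)** Every imputed $V\in A\cup\mathcal Z$ is d-connected to $Y$ given $(A\cup\mathcal Z)\setminus\{V\}$.

**Theorem 1.** In the setting of Definitions 1–4:

1. If conditions 1 and 2 are satisfied, the analysis is valid.
2. Under (a) and (b), the analysis is valid only if conditions 1 and 2 are satisfied.
3. In every model, $Q$ and $P$ give the same joint distribution to $\mathcal W\setminus\mathcal K$. Under (a), for each $V\in\mathcal K$ there is a model in which they give different marginal distributions to $V$.

In particular, under (a), $Q=P$ in every model if and only if the relation "points to" is acyclic.

Assumption (a) is also made in the canonical diagrams of Moreno-Betancur et al. [14]. Adding a new common cause of the item indicators changes neither condition. For a diagram without one, the theorem thus characterises, under (b), the analyses that remain valid when such a cause is added.

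Assumption (b) costs little. If a covariate violates it, treating that covariate as auxiliary turns a valid analysis into another valid analysis of the same effect. If an exposure violates it, the diagram already declares that exposure irrelevant to the regression.

**Corollary 2.** Let $\mathcal M=\emptyset$, let $A$ and $R$ be single nodes, and let $\mathcal Z$ contain no descendant of $A$. The complete records analysis is valid if and only if the two conditions of Theorem 1 of [1] hold.

This is the conjecture of [1], read as a statement about the complete records estimator. It is close to the results of [2], and condition 1 is a known type of separation [4,15]. The new content of Theorem 1 is the case $\mathcal M\ne\emptyset$.

## 4 Examples

Unless stated otherwise, $\mathcal Z=\emptyset$ and no records are deleted.

### 4.1 Missingness at random among the retained records

If $\mathcal O^+$ d-separates $\mathcal M$ from all item indicators, every cluster is removed at once. Validity then depends only on condition 1. This is the familiar justification of imputation within a subsample [9,11].

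### 4.2 Missingness driven only by exposure or only by outcome

Let $A\to Y$, with $A$ incomplete. If $A\to R_A$, deletion is valid. Imputation is not, because $\{A\}$ points to itself.

If instead $Y\to R_A$, deletion violates condition 1. Imputation leaves an empty core and is valid.

### 4.3 Missingness driven by another incomplete variable

In (2), with $\mathcal O=\{B\}$, the clusters are $\{A\}$ and $\{Y\}$. The variable $B$ separates $Y$ from both indicators, so $\{Y\}$ is removed. Only $R_A$ is then left, and $B$ separates $A$ from it. The core is empty and imputation is valid, although MAR fails.

Deleting the records that lack $A$, or those that lack $Y$, violates condition 1 through $B$. Thus no analysis involving deletion is valid here.

Adding $A\to Y$ merges the clusters and creates a loop. Adding $Y\to R_A$ instead creates a cycle of length two. Either change makes imputation invalid.

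### 4.4 An incomplete auxiliary variable

Incomplete auxiliary variables are known to be hazardous [16], and the core shows how far the harm spreads. Take

$$A\to Y\to R_B\leftarrow B,\qquad R_B\leftarrow U\to R_Y.$$

Here $Y$ is missing completely at random, and $B$ is independent of $(A,Y)$. If both $Y$ and $B$ are imputed, $\{Y\}$ points to $\{B\}$, which points to itself. The analysis is invalid, although it is valid when $B$ is left out.

### 4.5 Why assumptions (a) and (b) are needed

Take $A\to Y\to B\leftarrow U\to R_B$, with $R_Y$ isolated and $\mathcal M=\{Y,B\}$. The core contains $Y$. However, the distribution of $(A,Y,B)$ given $R_B=1$ solves the likelihood equation (A1) below, and it has the correct $(A,Y)$ margin. The analysis is valid, so (a) cannot be dropped.

For (b), take $A\to Y$ and a single imputed covariate $Z$ whose only arrow is $Z\to R_Z$. The core contains $Z$, but $Q(y\mid a,z)=pr(y\mid a)$ is correct.

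## 5 Application to the motivating example

In (1), put $\mathcal Z=\{L\}$ and $\mathcal W=\{A,Y,L,B\}$. Assumptions (a) and (b) hold for each of the following analyses.

| Retention indicators | Imputed | Condition 1 | Core | Valid |
|---|---|---|---|---|
| $R_0,R_B,R_Y$ | none | fails | $\emptyset$ | no |
| $R_0$ | $B,Y$ | holds | $\{B,Y\}$ | no |
| $R_0,R_B$ | $Y$ | holds | $\emptyset$ | yes |

The suspicion in §2.2 was right. The decisive difference from (2) is that the variable driving $R_Y$ lies in the same cluster as $Y$. Pilots who skip the question on sunbathing should be excluded, even though skipping it is unrelated to the answer.

## 6 Discussion

Within the family studied here, the diagram answers two separate questions. Condition 1 decides whether the retained records would give the causal effect if they were fully observed. The core decides, under (a), which margins of their distribution survive imputation.

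The result has limits. It concerns consistency rather than precision, and it does not cover restricted parametric imputation models. The counterexamples use finite state spaces of our choosing, so we do not claim necessity when, for example, all variables must be binary. Finally, an invalid analysis does not imply that the effect is unidentifiable, since a formula designed for the particular diagram may still recover it [6,7].

# Appendix

## A.1 Preliminary definitions

All expectations are conditional on $R=1$. For $r\subseteq\mathcal M$, let $E_r$ denote conditional expectation given the variables in $\mathcal O\cup r$. For disjoint $T,S\subseteq\mathcal M$, define the self-adjoint operator

$$\Delta_{T,S}=\sum_{t\subseteq T}(-1)^{|T\setminus t|}E_{S\cup t}.$$

Put $\pi_r=E_r1\{\mathbf r=r\}$ and $\omega=Q/P$. The Lagrange condition for Definition 3 is

$$
\sum_{r\subseteq\mathcal M}\frac{\pi_r}{E_r\omega}=1. \tag{A1}
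$$

Multiplying by $\omega$ and applying $E_\emptyset$ shows that every positive function of $\mathcal W$ solving (A1) has $E_\emptyset\omega=1$. By strict concavity, there is only one such function.

**Definition 5** (open walk). A walk may repeat nodes. It is *open given* $\mathcal B$ if all its colliders lie in $\mathcal B$ and none of its interior non-colliders does. We use the standard fact that two nodes outside $\mathcal B$ are d-connected given $\mathcal B$ exactly when an open walk joins them.

**Definition 6** (link). A *link* is a walk from an imputed variable whose colliders lie in $\mathcal O^+\cup\mathcal M$ and whose interior non-colliders lie outside $\mathcal O^+$. Length zero is allowed.

Links can be joined or cut at imputed variables. Hence two imputed variables are joined by a link exactly when they share a cluster, and every link meets only one cluster. A shortest link between given ends visits each imputed variable at most once.

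**Definition 7** (source). A *source* of $T\subseteq\mathcal M$ is a substantive variable with a directed path to some $R_V$, $V\in T$, on which all later nodes are item indicators.

Once a link enters an item indicator, it can only follow arrows to further item indicators. A link to $R_V$ can therefore be *truncated* at its last substantive node. That node is a source of $\{V\}$, and it is either a non-collider or the start of the link.

**Definition 8** (base model and product). A *base model* specifies only the substantive variables and $R$. In a *product* of base models, each substantive variable has one coordinate for each factor, and the tables are multiplied. For each retention indicator, the probabilities of the value 1 are multiplied.

The factors are independent given $R=1$. So $E_r(gg')=E_rg\cdot E_rg'$ when $g$ and $g'$ depend on different factors.

## A.2 Proof of the main result

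Lemmas 3 and 4 give sufficiency. Lemma 5 turns absence of bias into an identity between conditional expectations, and Lemmas 6–9 are used to contradict that identity.

**Lemma 3.** Condition 1 holds if and only if $P(y\mid a,z)=pr(y\mid\check a,z)$ in every model.

*Proof.* Following [15], fix $A=a$ wherever a member of $A$ appears as a parent. This gives a distribution $pr_a$ that is Markov for the graph of step 1, with

$$pr_a(y,z)=pr(y,z\mid\check a),\qquad pr_a(y,z,a,R=1)=pr(y,z,a,R=1).$$

Condition 1 therefore gives the equality.

Conversely, every directed acyclic graph has a positive binary model whose conditional independences are exactly its d-separations [17]. Take one for the graph of step 1. In it, $pr(y\mid\check a,z)=pr(y\mid z)$. If condition 1 fails, this differs from the distribution of $Y$ given some values of $A$, $\mathcal Z$ and $R$. Relabel that value of $R$ as 1. ∎

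**Lemma 4.** $Q$ and $P$ agree on $\mathcal W\setminus\mathcal K$.

*Proof.* Suppose the algorithm removes $C$ from the current set $\mathcal N$. Given $\mathcal O$ and $R=1$, the cluster $C$ is independent of $\mathcal N\setminus C$ and the indicators of $\mathcal N$, taken jointly.

Let $\omega'$ solve (A1) for the problem in which only $\mathcal O\cup(\mathcal N\setminus C)$ is modelled. For $r\subseteq\mathcal N$,

$$E_r\omega'=E_{r\setminus C}\,\omega',\qquad E_r1\{\mathbf r\cap\mathcal N=r\}=E_{r\setminus C}1\{\mathbf r\cap\mathcal N=r\}.$$

Summing first over $r\cap C$ shows that $\omega'$ also solves (A1) for $\mathcal O\cup\mathcal N$.

By induction, $\omega$ is a function of $\mathcal O\cup\mathcal K$. Distinct clusters are jointly independent given $\mathcal O$ and $R=1$. Hence $E_{\mathcal M\setminus\mathcal K}\,\omega=E_\emptyset\omega=1$. ∎

**Lemma 5.** Assume (a). Fix a base model and a function $f$ of $\mathcal W$, and suppose that $E(f\omega)=0$ in every model with the same $P$. Let $T\ne\emptyset$, let $S,S'\subseteq\mathcal M\setminus T$, and let $g,g'$ be functions of the sources of $T$. If $\Delta_{T,S}\,g=0$, then

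$$
\sum_{t\subseteq T}(-1)^{|T\setminus t|}\,E\big(f\cdot E_{S\cup t}g\cdot E_{S\cup t}\Delta_{T,S'}g'\big)=0. \tag{A2}
$$

*Proof.* A *mechanism* $\kappa=(\kappa_r)$ lists the probabilities of the patterns $r$ given the substantive variables, so that $\pi_r=E_r\kappa_r$. Let $\mathcal P$ be the convex hull of the mechanisms given by positive tables for the item indicators.

Every member of $\mathcal P$ arises in a model with the same $P$. Indeed, give $U$ an extra independent coordinate that selects the component of the mixture and affects only the item indicators. If $|\mathcal M|=1$, no extra coordinate is needed. The closure of $\mathcal P$ contains the mechanism $\kappa^0$ under which nothing is missing. Let $\mathcal L$ be the linear span of $\mathcal P-\kappa^0$.

*Expansion.* For $\eta\in\mathcal L$, put $h_r=E_r\eta_r$ and $H=\sum_rh_r$. At $\kappa^0+\varepsilon\eta$, equation (A1) becomes

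$$\omega=1+\varepsilon\sum_r h_r\,\frac{\omega}{E_r\omega}.$$

The implicit function theorem gives a positive solution that is analytic in the mechanism near $\kappa^0$, with

$$\omega=1+\varepsilon H+\varepsilon^2\sum_rh_r(H-E_rH)+O(\varepsilon^3).$$

For $\eta\in\mathcal P-\kappa^0$ and small $\varepsilon>0$, the mechanism $\kappa^0+\varepsilon\eta$ lies in the closure of $\mathcal P$. So $E(f\omega)=0$ by continuity. Thus the quadratic form

$$F(\eta)=E\Big\{f\sum_rh_r(H-E_rH)\Big\}$$

vanishes on $\mathcal P-\kappa^0$. This convex set has non-empty interior in $\mathcal L$, so $F$ vanishes on $\mathcal L$. If $\eta,\eta'\in\mathcal L$ and $H=0$, then

$$0=F(\eta')-F(\eta+\eta')=E\Big(f\sum_rh_rE_rH'\Big).$$

*Choice of directions.* The last identity is (A2) if we take $\eta_r=(-1)^{|T\setminus r|}g$ when $r\setminus T=S$, and $\eta_r=0$ otherwise, and define $\eta'$ likewise from $g'$ and $S'$. It remains to show that these lie in $\mathcal L$.

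Write $\sigma_V=2R_V-1$. Let $T^+$ consist of $T$ and all $V$ for which $R_V$ is an ancestor of an indicator of $T$. For functions $g_V$ of the parents of $R_V$ and small numbers $\lambda_V$, the mechanism

$$\prod_{V\in\mathcal M}\tfrac12(1+\lambda_V\sigma_Vg_V)$$

lies in $\mathcal P$. Extracting the coefficient of $\prod_{V\in T^+}\lambda_V$ shows that $\prod_{V\in T^+}\sigma_Vg_V\in\mathcal L$.

For $V\in T^+\setminus T$, the indicator $R_V$ has a child $R_{V'}$ with $V'\in T^+$. We can cancel $\sigma_V$ by including it as a factor of $g_{V'}$. Products of functions of single sources span all functions of the sources, so $g\prod_{V\in T}\sigma_V\in\mathcal L$. The same holds, with the same $g$, for every superset of $T$. Finally,

$$\eta=g\prod_{V\in T}\sigma_V\prod_{V\in S}\frac{1+\sigma_V}{2}\prod_{V\notin S\cup T}\frac{1-\sigma_V}{2}$$

is a linear combination of such terms. The argument for $\eta'$ is identical. ∎

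The next construction uses colliders that report agreement between two inputs and otherwise reveal both. This device appears in [18].

**Lemma 6.** Let $J\in\mathcal M$. For $i=1,2$, let $S_i\subseteq\mathcal M\setminus\{J\}$, and let $p_i$ be a walk from $J$, possibly of length zero, that does not return to $J$. Suppose $p_i$ is open given $\mathcal O^+\cup S_i$ and ends at a substantive variable outside that set. Then there are a base model and functions $\xi_i$ of the end variables of $p_i$ such that

$$E\big(\Delta_{\{J\},S_1}\xi_1\cdot\Delta_{\{J\},S_2}\xi_2\big)>0.$$

In this model, the variables off the walks are independent fair coins.

*Proof.* Join the two walks at $J$. Give each occurrence of a node its own coordinate, as follows. A *noisy copy* of a sign in $\{-1,1\}$ equals that sign with probability $3/4$, and all noise is independent.

- An occurrence with no incoming arrow on the walk is a fair sign.
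- An occurrence with one incoming arrow is a noisy copy of the sign at its tail.
- If $J$ has two incoming arrows, it is a noisy copy of one of its two neighbours, chosen by a fair coin.
- Every other collider takes noisy copies of its two neighbours. It records "agree" if they are equal, and records the ordered pair otherwise.

A retention indicator on the walk occurs only as a collider. Let it equal 1 exactly when all its occurrences record "agree". All tables are strictly positive, and $J$ is a single sign. Let $\xi_i$ be the last sign on $p_i$. Let $\mathcal E$ be the event that all colliders other than $J$ record "agree"; it has positive probability.

Condition on $\mathcal O\cup S_1$ and $R=1$. This reveals every collider on $p_1$ and none of its signs $J=c_0,c_1,\dots,c_l=\xi_1$. After summing over the unrevealed coordinates on $p_2$, the distribution of these signs is proportional to a product of positive $2\times2$ matrices in consecutive signs and positive functions of single signs.

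A noisy copy or an agreeing collider gives a matrix with positive determinant. A disagreeing collider gives a matrix of rank one. The walk $p_2$ contributes only a function of $c_0$, unless $J$ has two incoming arrows. In that case the first matrix is proportional to the average of a noisy copy matrix and a stochastic matrix with equal rows, so its determinant is again positive.

The signs therefore form a Markov chain whose transition matrices have non-negative determinants, all positive on $\mathcal E$. The slope $\alpha_1$ of the conditional mean of $c_l$ on $c_0$ is the product of these determinants. The same argument applies to $p_2$, giving

$$\Delta_{\{J\},S_i}\xi_i=\alpha_i\,(J-E_{S_i}J),\qquad \alpha_i\ge0,\qquad \alpha_i>0\text{ on }\mathcal E.$$

Both residuals $J-E_{S_i}J$ are non-zero and have the sign of $J$. The product in the lemma is thus non-negative everywhere and positive on $\mathcal E$. ∎

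Call a set of nodes *connected given* $\mathcal B$ if pairwise d-connection given $\mathcal B$ makes it a connected graph. The next lemma is an analogue of Tutte's deletion–contraction property of connected matroids [19].

**Lemma 7.** If $\mathcal N$ is connected given $\mathcal B$ and $V\in\mathcal N$, then $\mathcal N\setminus\{V\}$ is connected given $\mathcal B$ or given $\mathcal B\cup\{V\}$.

*Proof.* Suppose it is not connected given $\mathcal B$. Then $V$ has neighbours in at least two of its components. No open walk from $V$ to $\mathcal N\setminus\{V\}$ starts with an arrow out of $V$, since joining it at $V$ to a walk from another component would connect two components.

It follows that no open walk between members of $\mathcal N\setminus\{V\}$ passes through $V$, so all these walks stay open given $\mathcal B\cup\{V\}$. Moreover, any two neighbours of $V$ become d-connected through the collider $V$. ∎

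**Lemma 8.** Let a cluster $C$ be d-connected to $R_N$ given $\mathcal O^+$, and let $T\subseteq C$ have one or two members. There are a base model, a set $S\subseteq C\setminus T$ and a function $g$ of the sources of $\{N\}$ such that $\Delta_{T,S}\,g\not\equiv0$. In this model, the imputed variables outside $C$ are independent of everything else.

*Proof.* Apply Lemma 7 to $C\cup\{R_N\}$, removing the members of $C\setminus T$ in turn. This gives $S\subseteq C\setminus T$ such that $T\cup\{R_N\}$ is connected given $\mathcal B=\mathcal O^+\cup S$. Walks from $C$ that are open given $\mathcal B$ are links, so they meet no other cluster.

Some $J\in T$ has an open walk to $R_N$ that does not return to $J$. Let $p_2$ be its truncation. We apply Lemma 6 with $S_1=S_2=S$.

If $T=\{J\}$, take $p_1$ of length zero and $g=\xi_2$.

If $T=\{J,J'\}$ and its members are d-connected given $\mathcal B$, let $p_1$ be an open walk from $J$ to $J'$ that does not return to $J$. Again take $g=\xi_2$. We have

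$$\Delta_{T,S}=\Delta_{\{J\},S\cup\{J'\}}-\Delta_{\{J\},S}.$$

The first operator annihilates $\xi_1$, which is a function of $J'$. The second is an orthogonal projection. Lemma 6 therefore gives $E(\xi_1\Delta_{T,S}\,g)<0$.

In the remaining case, $J$ and $J'$ each have an open walk to $R_N$, and neither walk visits the other variable. Take the product of the two models from the first case, and let $g$ be the product of their functions. Then $\Delta_{T,S}\,g$ is a product of two independent variables, neither identically zero. ∎

The last lemma supplies a rank condition of the kind used for instruments in selection problems [20].

**Lemma 9.** Let $V\in A\cup\mathcal Z$ have $k$ values and be d-connected to $Y$ given $X'=(A\cup\mathcal Z)\setminus\{V\}$. Suppose the other substantive state spaces are large enough. Then, for a dense set of base models, every function of $V$ can be written as $E\{\psi(Y,X')\mid V,X'\}$ for some $\psi$.

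*Proof.* It suffices that, for each $x'$, the matrix $[pr(y,v,x',R=1)]_{y,v}$ has rank $k$. Its minors are polynomials in the tables. So it is enough to find, for each $x'$, one choice of tables giving rank $k$, with zeros allowed.

Take an open walk given $X'$ that meets $V$ and $Y$ only at its ends. It contains no indicator. Give each occurrence a coordinate in $\mathbb Z_k$. Occurrences with no incoming arrow are independent and uniform, those with one copy their parent on the walk, and colliders record the difference of their two parents. Make the other variables constant, with $R=1$.

Label the states so that $X'=x'$ is the event that all the differences vanish. On this event $Y=V$, and $V$ is uniform. The matrix therefore has rank $k$. ∎

**Proof of Theorem 1.** Lemmas 3 and 4 give part 1 and the first assertion of part 3.

If the item indicators are independent fair coins, then $\omega=1$ solves (A1). By Lemma 3, validity therefore implies condition 1. It then also implies that $Q(y\mid a,z)=P(y\mid a,z)$ in every model.

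It remains to rule out each of the following, assuming (a).

- **(I)** Some $V\in\mathcal K$ has the same margin under $Q$ and $P$ in every model.
- **(II)** Assumption (b) holds, $\mathcal K$ contains an analysis variable, and $Q(y\mid a,z)=P(y\mid a,z)$ in every model.

*Step 1: following the clusters.* Let $C_0$ be the cluster of $V$ in case (I), or a core cluster containing an analysis variable in case (II). Given $C_i\subseteq\mathcal K$, the definition of the core provides $N_{i+1}\in\mathcal K$ such that $C_i$ is d-connected to $R_{N_{i+1}}$ given $\mathcal O^+$. Let $C_{i+1}$ be the cluster of $N_{i+1}$. Stop at the first $m$ with $N_{m+1}\in C_0\cup\dots\cup C_m$.

Put $J=N_{m+1}$ if this variable lies in $C_0$. Otherwise let $J$ be any member of $C_0$. Set

$$T=\{J,N_1,\dots,N_{m+1}\},\qquad T_*=T\setminus\{J\}.$$

Then $T\cap C_0=\{J\}$, and $T\cap C_i$ has one or two members for $1\le i\le m$.

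*Step 2: the side model.* For each $1\le i\le m$, apply Lemma 8 to $C_i$, $T\cap C_i$ and $N_{i+1}$. Call the product of the resulting models the *side model*. Let $\gamma$ be the product of the resulting functions, and $S_*$ the union of the resulting sets. If $m=0$, the side model is trivial, $\gamma=1$ and $S_*=\emptyset$.

For $t\subseteq T_*$, put $\gamma_t=(-1)^{|T_*\setminus t|}E_{S_*\cup t}\gamma$. The sum $\sum_t\gamma_t=\Delta_{T_*,S_*}\gamma$ factorises into the independent variables supplied by Lemma 8. Hence

$$c=E\Big\{\Big(\sum_t\gamma_t\Big)^2\Big\}>0.$$

The members of $C_0$ are independent of everything else in the side model.

*Step 3: the main model.* In case (II), choose $V$ to be an analysis variable in $C_0$ with the shortest link from $J$, so that $V=J$ if $J$ is an analysis variable. In both cases, let $p_1$ be a shortest link from $J$ to $V$. Let $S_1$ be $C_0$ with $J$, $V$ and the non-colliders of $p_1$ removed. In case (II), minimality ensures that $S_1$ contains every analysis variable in $C_0$ except $V$.

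Let $p_2$ be the truncation of a shortest link from $J$ to $R_{N_1}$, and let $S_2$ be its set of imputed colliders. Shortest links repeat no imputed variable, so Lemma 6 applies. It gives a base model $\mathsf B_0$, a function $\xi_1$ of $V$, and a function $\xi_2$ of a source of $T$.

If Lemma 9 is needed below, enlarge the state spaces other than that of $V$ by appending independent coins. This preserves the conclusion of Lemma 6.

*Step 4: the identity.* Let $\mathsf B$ be any base model on these state spaces, and form its product with the side model. Suppose that $f$ is a function of the $\mathsf B$-coordinates of $\mathcal W$ satisfying the hypothesis of Lemma 5. Apply that lemma with

$$S=S_1\cup S_*,\qquad S'=S_2\cup S_*,\qquad g=\gamma,\qquad g'=\xi_2\gamma.$$

We have $\Delta_{T,S}\,\gamma=0$, because observing $J$ does not change any $E_r\gamma$.

For $t\subseteq T_*$, write $D_{i,t}=\Delta_{\{J\},\,S_i\cup S_*\cup t}$. Independence of the factors gives

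$$\Delta_{T,S'}\,g'=\sum_{u\subseteq T_*}\gamma_u\,D_{2,u}\xi_2.$$

Substitute this into (A2), and pair the terms with and without $J$. Since $E(\gamma_tE_{S_*\cup t}\gamma_u)=E(\gamma_t\gamma_u)$ and $D_{1,t}$ is self-adjoint, we obtain

$$
\Lambda_{\mathsf B}(f):=\sum_{t,u\subseteq T_*}E(\gamma_t\gamma_u)\,E\big(D_{1,t}f\cdot D_{2,u}\xi_2\big)=0. \tag{A3}
$$

*Step 5: replacing $f$ by $\xi_1$.* We take $f=\xi_1-\psi$, with $\psi$ computed in $\mathsf B$ as follows.

- In case (I), let $\psi=E\xi_1$.
- In case (II) with $V=Y$, let $\psi=E(\xi_1\mid A,\mathcal Z)$.
- In case (II) with $V\ne Y$, use (b) and Lemma 9. For a dense set of models $\mathsf B$, choose $\psi(Y,X')$ with $E(\psi\mid A,\mathcal Z)=\xi_1$.

In case (I), $f$ is a function of $V$ with mean zero. In case (II), $E(f\mid A,\mathcal Z)=0$, and this remains true in the product model. The assumed agreement of $Q$ with $P$ therefore gives $E(f\omega)=0$ in every model with the same $P$. So (A3) applies.

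In each case, $\psi$ is a function of $\mathcal O\cup S_1\cup(\mathcal M\setminus C_0)$. Given $\mathcal O$ and $R=1$, the cluster $C_0$ is independent of $\mathcal M\setminus C_0$. Thus $J$ is independent of $\psi$ given $\mathcal O\cup S_1\cup S_*\cup t$ and $R=1$, and $D_{1,t}\psi=0$.

It follows that $\Lambda_{\mathsf B}(\xi_1)=0$ for a dense set of models $\mathsf B$. This expression is continuous in the positive tables, so $\Lambda_{\mathsf B_0}(\xi_1)=0$.

*Step 6: the contradiction.* In $\mathsf B_0$, the imputed variables outside $C_0$ are independent of everything else. Hence $D_{i,t}\xi_i=\Delta_{\{J\},S_i}\xi_i$ for every $t$. By Step 2 and Lemma 6,

$$\Lambda_{\mathsf B_0}(\xi_1)=c\,E\big(\Delta_{\{J\},S_1}\xi_1\cdot\Delta_{\{J\},S_2}\xi_2\big)>0.$$

This rules out (I) and (II). ∎

## A.3 Proof of Corollary 2

In [1], disturbance terms are added to the diagram, and a dashed line joins any two parents of $R$ or of an ancestor of $R$. When $\mathcal Z$ contains no descendant of $A$, the conditions of [1] are:

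- **(D1)** $\mathcal Z$ blocks every path from $A$ to $Y$ that avoids $R$ and either starts with an arrow into $A$ or uses a dashed line.
- **(D2)** After the arrows into $A$ are removed, $\mathcal Z\cup\{A\}$ d-separates $R$ from $Y$.

By Lemma 3, it suffices to show that these are together equivalent to condition 1. Disturbance terms have a single neighbour and do not affect d-connection. No directed path to $\mathcal Z$ passes through $A$.

In the graph of step 1, a d-connecting path from $A$ to $Y$ starts with an arrow into $A$ and avoids $R$, so it violates (D1). The d-connecting paths from $R$ to $Y$ in that graph avoid $A$, and they are exactly the paths that violate (D2).

It remains to show that a violation of (D1) violates condition 1. Replace each dashed line on the offending path by the two arrows into the common child. The non-colliders of the resulting walk lie outside $\mathcal Z$, and $A$ can recur only as an inserted collider.

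Suppose first that every collider lies in $\mathcal Z$ or is an ancestor of it. Then $A$ does not recur. The walk also starts with an arrow into $A$: otherwise it would contain a collider, and the first one would be a descendant of $A$. So $A$ and $Y$ are d-connected in the graph of step 1.

Otherwise, take the last collider that is neither in $\mathcal Z$ nor an ancestor of it. It was inserted, so it has a directed path to $R$, possibly of length zero, that avoids $\mathcal Z$. Stop this path when it first reaches $A$ or $R$. Reverse it, and continue along the rest of the walk to $Y$. The result uses no arrow out of $A$ and d-connects $A$ or $R$ to $Y$ given $\mathcal Z$. Condition 1 therefore fails. ∎
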